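# Finite length of bounded orbits of definable projection algorithms with a monotone parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projection algorithms for the constrained multiple-sets split feasibility problem in Euclidean spaces, when the criterion that selects a solution is convex but not strongly convex. Consider a semialgebraic, or more generally definable, one-parameter family of products of a fixed number of projections, proximal mappings and uniformly averaged convex gradient steps. We prove that the length of every orbit along a monotone parameter sequence is at most a constant times its diameter.

As a consequence, the viscosity projection algorithm converges, with finite length, for every nonincreasing, nonsummable parameter sequence tending to zero. This requires that the data be definable, that the selection operator be the Lipschitz gradient of a convex function, and that the set of selected solutions be nonempty and bounded. No condition linking the parameters to an error bound is needed. Convergence can fail if definability, monotonicity of the parameters or the gradient structure is dropped.

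## 1 Introduction

Throughout, $H_1=\mathbb R^d$ and $H_2$ are Euclidean spaces and $A:H_1\to H_2$ is linear. The sets $\Omega,C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ are nonempty, closed and convex. The constrained multiple-sets split feasibility problem asks for a point
$$x\in\Omega\cap\bigcap_{i=1}^N C_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^M Q_j. \tag{1.1}$$
The case $N=M=1$ goes back to Censor and Elfving [2]. The general problem arose in radiation therapy planning [3].

Problem (1.1) usually has many solutions, and one wants to select a good one. The paper [1] does this with an iteration
$$x_{n+1}=T(x_n-\xi_nFx_n),\qquad F=B-\sigma f, \tag{1.2}$$
where $T$ is a composite projection operator, $B$ is strongly positive with coefficient $\alpha$, and $f$ is a $\rho$-contraction. Convergence is proved there, in Hilbert spaces, whenever $\xi_n\to0$, $\sum\xi_n=\infty$ and $\sigma\rho<\alpha$. The last condition makes $F$ strongly monotone. It excludes criteria such as a linear cost or the squared distance from a general convex set. We ask whether (1.2) still converges when $F$ is the gradient of a merely convex function.

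General results for such hierarchical methods are of two kinds. Those of the first kind show that the distance from $x_n$ to the set of selected solutions tends to zero [4–6]. They allow the iterates to wander along that set forever.

Those of the second kind give convergence to a point under a summability condition that ties $\xi_n$ to the growth of the lower-level objective [5, 7, 8]; see also [9] for recent work on these methods. For growth of order $r>1$, the condition is $\sum\xi_n^{r/(r-1)}<\infty$. Semialgebraic problems have such growth on bounded sets, so $\xi_n=1/n$ is within reach of this approach. But $r$ is rarely known, and any given choice $\xi_n=n^{-a}$ with $a<1$ is excluded when $r$ is large. Slow choices matter, because the standard error bound for the criterion is of order $1/\sum_{k\le n}\xi_k$. Convergence at arbitrary speeds is known for particular penalty schemes [10, 11].

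We remove the summability condition for definable data and monotone parameters, assuming a nonempty bounded set of selected solutions (Theorem 3.8). This follows from the general estimate
$$\sum_{n<q}\|x_{n+1}-x_n\|\le c\,\operatorname{diam}\{x_0,\dots,x_q\} \tag{1.3}$$
for definable families of products of uniformly averaged convex gradient steps (Theorem 3.3). The constant depends neither on the starting point nor on the monotone parameter sequence. The estimate also applies to under-relaxed cyclic projections and to Cabot's proximal method.

The closest results on length concern gradient curves of one definable function [12], descent curves and proximal sequences of one convex function [13, 14], and sweeping by a moving definable set [15]. In our setting the mapping changes at every step, and it is a composition. Even the cycles of three projections have no general variational description [16].

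Two ingredients of the proof have precedents. Comparison with a rectifiable path of equilibria appears in [17], and induction on the dimension is used to bound lengths in [18].

## 2 Preliminaries

### 2.1 Concepts

We write $P_C$ for the metric projection onto $C$, $\mathbb B(a,r)$ for a closed ball, and $\mathbb B=\mathbb B(0,1)$.

Fix $\lambda\in[1,2)$. A **$\lambda$-step** is a mapping $I-\nabla h$, where $h:\mathbb R^d\to\mathbb R$ is convex and $\nabla h$ is $\lambda$-Lipschitz. Projections and proximal mappings are $1$-steps, with $h$ a Moreau envelope. Every product of $\lambda$-steps is averaged, hence nonexpansive [19].

We fix an o-minimal structure on the real field [20]. A set is **definable** if it belongs to this structure, and a mapping is definable if its graph does. The reader may substitute "semialgebraic" throughout. Other structures also contain the exponential function.

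Any object described by a first-order formula in definable objects is definable. In particular, this applies to compositions, infima, suprema and projections onto definable closed convex sets.

### 2.2 Mathematical model

Given weights $\alpha_i,\beta_j>0$, the proximity function of (1.1) is
$$g(x)=\frac12\sum_{i=1}^N\alpha_i\|x-P_{C_i}x\|^2+\frac12\sum_{j=1}^M\beta_j\|Ax-P_{Q_j}Ax\|^2 .$$
It is convex, and $\nabla g$ is Lipschitz with constant $L=\sum\alpha_i+\|A\|^2\sum\beta_j$. For $0<\gamma<2/L$ put
$$T=P_\Omega(I-\gamma\nabla g)P_\Omega,\qquad S=\operatorname{Fix}T=\operatorname*{argmin}_\Omega g. \tag{2.1}$$
If (1.1) is solvable, then $S$ is its solution set. We do not assume solvability. For a convex criterion $\varphi$, the set of selected solutions is $S^*=\operatorname{argmin}_S\varphi$.

### 2.3 The well-known lemmas

**Lemma 2.1** ([19, Theorem 18.15]). *If $h$ is convex and $\nabla h$ is $\lambda$-Lipschitz, then*
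$$\frac1{2\lambda}\|\nabla h(v)-\nabla h(u)\|^2\le h(v)-h(u)-\langle\nabla h(u),v-u\rangle\le\frac\lambda2\|v-u\|^2 .$$

**Lemma 2.2** ([20, Chapters 3 and 6]).

(i) *A definable family of nonempty sets has a definable selection.*

(ii) *A countable definable set is finite. The cardinalities in a definable family of finite sets are bounded.*

(iii) *For a definable $u:\Pi\times(0,1]\to\mathbb R$ there is an integer $k$ such that, for each $\pi\in\Pi$, the interval $(0,1]$ splits into at most $k$ points and intervals on which $u(\pi,\cdot)$ is continuous and monotone.*

Applying (iii) to each coordinate gives the next lemma.

**Lemma 2.3.** *For a definable $u:\Pi\times(0,1]\to\mathbb R^k$ there is a constant $c$ such that, for all $\pi$ and all monotone sequences $\{t_n\}\subset(0,1]$,*
$$\sum_n\|u(\pi,t_{n+1})-u(\pi,t_n)\|\le c\,\operatorname{diam}u(\pi,(0,1]).$$

## 3 Main results

We consider the algorithm of [1] without the requirement $\sigma\rho<\alpha$.

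**Algorithm 3.1.** Let $F=\nabla\varphi$ be the Lipschitz gradient of a convex function on $H_1$, and let $0<\gamma<2/L$. Given $x_0\in H_1$ and $\{\xi_n\}\subset(0,1)$, set
$$x_{n+1}=P_\Omega(I-\gamma\nabla g)P_\Omega(x_n-\xi_nFx_n). \tag{3.1}$$

This covers $F=B-\sigma f$ whenever $B$ is self-adjoint and strongly positive with coefficient $\alpha$, $f$ is a $\rho$-Lipschitz gradient, and $0\le\sigma\rho\le\alpha$.

We begin with a property of products of steps that goes beyond averagedness. It is a discrete relative of the angle-boundedness studied in [21].

**Fact 3.2.** *Let $G$ be a product of $m$ $\lambda$-steps, and let $Gz=z$. Put $K=(2+8m^2)/(2-\lambda)^2$. Then, for all $x,y$,*
$$\|Gx-y\|^2\le\|x-y\|^2+K\big(\|y-z\|^2-\|Gy-z\|^2\big). \tag{3.2}$$

*Proof.* Write $G=G_m\cdots G_1$ with $G_k=I-\nabla h_k$. Put $z_0=z$ and $z_k=G_kz_{k-1}$, so that $z_m=z$. Replace $h_k(u)$ by
$$h_k(z_{k-1}+u)-h_k(z_{k-1})-\langle\nabla h_k(z_{k-1}),u\rangle .$$
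The new $k$th step is $u\mapsto G_k(z_{k-1}+u)-z_k$, and the new product is $u\mapsto G(z+u)-z$. We may therefore assume $z=0$ and $h_k\ge0=h_k(0)$. Lemma 2.1 then gives $\|\nabla h_k\|^2\le2\lambda h_k$.

For any $u$, put $a=\nabla h_k(u)$ and $b=\nabla h_k(y)$. Using Lemma 2.1 and then maximizing over $a$, we obtain
$$\begin{aligned}\|G_ku-y\|^2-\|u-y\|^2&=2\langle a,y-u\rangle+\|a\|^2\\
&\le2h_k(y)-\tfrac1\lambda\|a\|^2-\tfrac1\lambda\|a-b\|^2+\|a\|^2\\
&\le2h_k(y)+\frac{\lambda-1}{\lambda(2-\lambda)}\|b\|^2\le\frac{2h_k(y)}{2-\lambda}.\end{aligned}$$
Summing over the factors gives
$$\|Gx-y\|^2\le\|x-y\|^2+\frac2{2-\lambda}\sum_kh_k(y). \tag{3.3}$$

Now put $y_0=y$, $y_k=G_ky_{k-1}$, $b_k=\nabla h_k(y_{k-1})$ and $s=\sum_kh_k(y_{k-1})$. By Lemma 2.1,
$$\|y_{k-1}\|^2-\|y_k\|^2\ge2h_k(y_{k-1})-(1-\tfrac1\lambda)\|b_k\|^2\ge2(2-\lambda)h_k(y_{k-1}).$$
Thus $2(2-\lambda)s\le\|y\|^2-\|Gy\|^2$. Also $\|y-y_{k-1}\|^2\le m\sum_j\|b_j\|^2\le4ms$, and hence
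$$h_k(y)\le h_k(y_{k-1})+\frac{\|b_k\|^2}{2\lambda}+\lambda\|y-y_{k-1}\|^2\le2h_k(y_{k-1})+8ms.$$
So $\sum_kh_k(y)\le(2+8m^2)s$, and (3.3) yields (3.2). ∎

The following length estimate is our principal result. The auxiliary parameter $\pi$ stays fixed along an orbit.

**Theorem 3.3.** *Let $(\pi,t,x)\mapsto T_{\pi,t}x$ be definable on $\Pi\times(0,1]\times\mathbb R^d$. Suppose that, for fixed $m$ and $\lambda\in[1,2)$, every $T_{\pi,t}$ is a product of $m$ $\lambda$-steps. Then there is a constant $c$ such that (1.3) holds for all $\pi$, all monotone sequences $\{t_n\}\subset(0,1]$, all orbits $x_{n+1}=T_{\pi,t_n}x_n$ and all $q$. In particular, every bounded orbit of this kind has finite length and converges.*

We first fix some conventions. Replacing a mapping $G$ by $x\mapsto(G(a+Rx)-a)/R$ preserves $\lambda$-steps and products. By adjoining $(a,R)$ to $\pi$, we may assume that the family is closed under these rescalings. We write $T_t$ for $T_{\pi,t}$. All selections are made definably in all parameters, so the constants supplied by Lemma 2.3 do not depend on $\pi$.

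For an interval of indices $J=[p,q]$ and weights $\omega_n\ge0$, write
$$\operatorname{diam}J=\operatorname{diam}\{x_p,\dots,x_q\},\qquad\operatorname{len}J=\sum_{p\le n<q}\|x_{n+1}-x_n\|,$$
and $\omega(J)=\omega[p,q]=\sum_{p\le n<q}\omega_n$. Two intervals are *nonoverlapping* if they share at most an endpoint.

The proof needs three lemmas. The first is a form of the integrability phenomenon found in [15].

**Lemma 3.4.** *Let $X$ be compact and definable. Let $\Phi:\Pi\times(0,1]\times X\to\mathbb R$ be bounded, definable and uniformly Lipschitz in its last variable. Then there is a constant $c$ such that, for all $\pi$ and all monotone $\{t_n\}$,*
$$\sum_n\max_{x\in X}|\Phi(\pi,t_{n+1},x)-\Phi(\pi,t_n,x)|\le c.$$

*Proof.* It suffices to treat finite sequences. Suppress $\pi$, and let $c'$ be the Lipschitz constant. For $h>0$ and $t\le1-h$, select a maximizer $x_h(t)$ of $|\Phi(t+h,\cdot)-\Phi(t,\cdot)|$. For $t>1-h$, let $x_h(t)$ be a fixed element of $X$. The maximum in question is at most
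$$|\Phi(t+h,x_h(t+h))-\Phi(t,x_h(t))|+c'\|x_h(t+h)-x_h(t)\|.$$
By Lemma 2.3, with $h$ as an additional parameter, the sum of these expressions over $t=h,2h,\dots$ is at most a constant $c_0$ independent of $h$. The triangle inequality now gives the bound $c_0$ for all monotone rational sequences.

Let $\Delta$ be the set of $t$ at which $\Phi(\cdot,x)$ is discontinuous for some $x$. By the Lipschitz condition, it is enough to test $x$ in a countable dense set. Hence $\Delta$ is countable. By Lemma 2.2(ii), it is finite, with cardinality bounded independently of $\pi$.

Suppose that no $t_n$ lies in $\Delta$. Fix a maximizer in each term of the sum and approximate the $t_n$ by rationals. The bound $c_0$ persists. For a general sequence, delete repetitions. At most $2|\Delta|$ terms then involve a point of $\Delta$, and each is at most $2\sup|\Phi|$. The remaining terms have sum at most $c_0$. ∎

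The second lemma bounds the oscillations of an orbit at every scale.

**Lemma 3.5.** *For each $\varepsilon>0$ there is a positive integer $\kappa(\varepsilon)$ such that, for every orbit in Theorem 3.3, each interval $J$ contains at most $\kappa(\varepsilon)$ nonoverlapping subintervals of diameter greater than $\varepsilon\operatorname{diam}J$.*

*Proof.* After rescaling, we may assume that $\operatorname{diam}J=1$ and that $x_n\in\mathbb B$ for $n\in J$. This part of the orbit is also generated by $G_t=P_{\mathbb B}T_t$, a product of $m+1$ steps. Select a fixed point $z(t)\in\mathbb B$ of $G_t$, which exists by Brouwer's theorem. Put
$$e_t(y)=\|y-z(t)\|^2-\|G_ty-z(t)\|^2\ge0.$$
Summing over the steps of $J$, we get
$$\sum_ne_{t_n}(x_n)\le4+4\sum_n\|z(t_{n+1})-z(t_n)\|,$$
which is bounded by Lemma 2.3.

Let $\delta=\min\{1,\varepsilon/13\}$. Cover $\mathbb B$ by finitely many compact semialgebraic subsets of diameter at most $\delta$, called cells. For each nonempty union $U$ of cells, select a minimizer $y_U(t)$ of $e_t$ on $U$. With $K$ from Fact 3.2 for $m+1$ factors, put
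$$\omega_n=Ke_{t_n}(x_n)+4\sum_U\|y_U(t_{n+1})-y_U(t_n)\|.$$
Lemma 2.3 gives $\omega(J)\le c_\delta$, a constant independent of the orbit. If $x_n\in U$, then $e_{t_n}(y_U(t_n))\le e_{t_n}(x_n)$, and (3.2) implies
$$\|x_{n+1}-y_U(t_{n+1})\|^2\le\|x_n-y_U(t_n)\|^2+\omega_n. \tag{3.4}$$

We claim that, for $[p,q]\subset J$,
$$\omega[p,q]\le\delta^2\ \text{ and }\ \|x_p-x_q\|\le\delta\quad\Longrightarrow\quad\operatorname{diam}[p,q]\le13\delta. \tag{3.5}$$
Let $U$ be the union of the cells that meet $\{x_p,\dots,x_q\}$. Put $y_n=y_U(t_n)$ and $b_n=\|x_n-y_n\|$. For $p\le i\le j\le q$ we have $\|y_i-y_j\|\le\delta$ and, by (3.4), $b_j\le b_i+\delta$.

Since $y_p\in U$, some $x_i$ with $p\le i\le q$ lies within $\delta$ of $y_p$. We obtain successively
$$b_i\le2\delta,\qquad b_q\le3\delta,\qquad b_p\le b_q+2\delta\le5\delta,\qquad b_n\le6\delta\quad(p\le n\le q).$$
This proves (3.5).

Now take nonoverlapping subintervals of diameter greater than $\varepsilon$. If two of their left endpoints $p<q$ have $x_p$ and $x_q$ in the same cell, then $\omega[p,q]>\delta^2$ by (3.5). So each cell accounts for at most $1+c_\delta/\delta^2$ of the subintervals. ∎

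The third lemma produces directions in which the movement of the orbit is controlled.

**Lemma 3.6.** *There is a constant $c_1$ such that every orbit segment contained in $\mathbb B$ carries weights $\mu_n\ge0$, of total at most $c_1$, with the following property. Suppose that*
$$R:=\|x_q-x_p\|=\max_{p\le n\le q}\|x_n-x_p\|>8\mu[p,q].$$
*Then there are points $y_p,\dots,y_q$ and weights $\eta_n\ge\|y_{n+1}-y_n\|$ such that $\eta[p,q]\le c_1R$,*
$$\|y_n-x_p\|\le3R,\qquad\langle y_n-x_p,x_q-x_p\rangle\ge R^2/5, \tag{3.6}$$
*and, for $p\le i<j\le q$,*
$$\big|\big\langle x_j-x_i,\ y_i-\tfrac12(x_i+x_j)\big\rangle\big|\le4R\,\eta[i,j]. \tag{3.7}$$

*Proof.* Define
$$Z_t(a,s)=\{y:\ \|T_tw-y\|\le\|w-y\|\text{ whenever }w,T_tw\in\mathbb B(a,s)\}.$$
This set shrinks when the ball is enlarged. It meets $\mathbb B(a,s)$, because it contains every fixed point of $P_{\mathbb B(a,s)}T_t$. For $a,x\in\mathbb B$ and $0\le r\le2$, put
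$$\Phi_t(a,r,x)=\inf_{s\ge r}\Big[s-r+\sup_{y\in Z_t(a,s)}\big(\|x-y\|-\|a-y\|\big)\Big].$$

This function is definable, satisfies $|\Phi_t(a,r,x)|\le\|x-a\|$, and is $1$-Lipschitz in $x$. If $\delta=\|a-a'\|+|r-r'|$ and $s\ge r$, then $s+\delta\ge r'$ and $Z_t(a',s+\delta)\subset Z_t(a,s)$. Hence $\Phi_t(a',r',x)\le\Phi_t(a,r,x)+2\delta$. By Lemma 3.4, the weights
$$\mu_n=\max|\Phi_{t_{n+1}}-\Phi_{t_n}|$$
have uniformly bounded total.

If $x,T_tx\in\mathbb B(a,r)$, the definition gives $\Phi_t(a,r,T_tx)\le\Phi_t(a,r,x)$. Starting from $\Phi_{t_p}(x_p,R,x_p)=0$, we deduce $\Phi_{t_q}(x_p,R,x_q)\le\mu[p,q]$. Therefore
$$\Phi_{t_n}(x_p,R,x_q)\le2\mu[p,q]<R/4\qquad(p\le n\le q).$$

Fix such an $n$. Choose $s\ge R$ for which the bracket defining $\Phi_{t_n}(x_p,R,x_q)$ is less than $R/4$. The supremum in it is at least $-R$, so $s<3R$. Take $y\in Z_{t_n}(x_p,s)\cap\mathbb B(x_p,s)$. Then
$$\|x_q-y\|\le\|x_p-y\|+\theta,\qquad\theta=5R/4-s.$$
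Thus $\|x_q-y\|^2-\|x_p-y\|^2$ is nonpositive if $\theta\le0$. Otherwise it is at most $\theta(2s+\theta)=(5R/4)^2-s^2\le9R^2/16$. In either case,
$$2\langle y-x_p,x_q-x_p\rangle=R^2+\|x_p-y\|^2-\|x_q-y\|^2\ge7R^2/16.$$
So $Z_{t_n}(x_p,R)$ contains a point satisfying (3.6).

Select such a point $y(t)\in Z_t(x_p,R)$ definably in $(\pi,x_p,x_q,t)$, taking $y(t)=x_p$ when there is none. Put $y_n=y(t_n)$ and $b_n=\|x_n-y_n\|$. By Lemma 2.3, $\sum\|y_{n+1}-y_n\|$ is at most a constant times $R$. Since $y_n\in Z_{t_n}(x_p,R)$, we have $b_{n+1}\le b_n+\|y_{n+1}-y_n\|$. Consequently
$$\sum|b_{n+1}-b_n|\le3R+2\sum\|y_{n+1}-y_n\|.$$
The weights $\eta_n=|b_{n+1}-b_n|+\|y_{n+1}-y_n\|$ therefore have the required total.

Finally, $\|x_j-y_i\|$ and $\|x_i-y_i\|$ are at most $4R$ and differ by at most $\eta[i,j]$. Taking the difference of their squares gives (3.7). ∎

*Proof of Theorem 3.3.* Rescale the given orbit segment so that it has diameter $1$ and lies in $\mathbb B$. Let $\mu_n$ be the weights of Lemma 3.6. Put
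$$\varepsilon=51^{-d}/60,\qquad\tau_k=51^k\varepsilon\le1/60\qquad(0\le k\le d).$$
We prove the following statement by downward induction on $k$.

**$(\mathrm P_k)$** *There is a constant $C^{(k)}$, depending only on the family, with the following property. If a subinterval $J$, a $k$-dimensional subspace $W$ and weights $\nu_n\ge0$ satisfy*
$$\|P_W(x_j-x_i)\|\le\nu[i,j]+\tau_k\|x_j-x_i\|\qquad(i<j\text{ in }J), \tag{3.8}$$
*then $\operatorname{len}J\le C^{(k)}\big(\operatorname{diam}J+\nu(J)+\mu(J)\big)$.*

The theorem follows from $(\mathrm P_0)$ with $W=\{0\}$ and $\nu=0$. For $k=d$, (3.8) gives $\|x_{n+1}-x_n\|\le2\nu_n$, so $(\mathrm P_d)$ holds.

Assume $(\mathrm P_{k+1})$, and let $J,W,\nu$ satisfy (3.8). Put $\omega=\nu+\mu$. Below, $c$ denotes constants that depend only on the family.

*Step 1: a partition of $J$.* Call a pair $p<q$ in $J$ *flat* if
$$\|x_q-x_p\|=\max_{p\le n\le q}\|x_n-x_p\|>60\,\omega[p,q].$$
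Let $r(p)$ be the largest value of $\|x_q-x_p\|$ over the flat pairs starting at $p$, and let $r(p)=0$ if there are none.

Let $p_0$ be the left endpoint of $J$. Let $p_{l+1}$ be the first index $n>p_l$ in $J$ with $\|x_n-x_{p_l}\|>\varepsilon r(p_l)$, or the right endpoint if there is no such index. Stop on reaching the right endpoint. Put $J_l=[p_l,p_{l+1}]$ and $a_l=\operatorname{diam}J_l$. When $r(p_l)>0$, the required index always exists. Hence
$$a_l\ge\varepsilon r(p_l). \tag{3.9}$$

*Step 2: $\operatorname{len}J_l\le c\,(a_l+\omega(J_l))$.* The last step of $J_l$ has length at most $a_l$. It remains to treat $J'=[p,p_{l+1}-1]$, where $p=p_l$. Put $R=r(p)$. All $x_n$ with $n\in J'$ lie in $\mathbb B(x_p,\varepsilon R)$, so we may assume $R>0$.

Choose a flat pair $p<q$ with $\|x_q-x_p\|=R$. Then $J'\subset[p,q]$. By (3.8), the unit vector $e=(x_q-x_p)/R$ satisfies $\|P_We\|\le1/30$. Take $y_n$ and $\eta_n$ from Lemma 3.6.

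Moving from left to right, divide $J'$ alternately into a maximal interval of $\eta$-weight at most $\varepsilon R$ and a single step. The maximal interval may consist of one index. Each completed round uses weight greater than $\varepsilon R$, so there are at most $1+c_1/\varepsilon$ rounds. The single steps have total length at most $cR$.

Consider one of the maximal intervals, with left endpoint $i_0$, and put $w=(y_{i_0}-x_p)/R$. For $i<j$ in this interval, the vector $\big(y_i-\frac12(x_i+x_j)\big)/R$ is within $2\varepsilon$ of $w$. So (3.7) gives, for $v=x_j-x_i$,
$$|\langle v,w\rangle|\le4\eta[i,j]+2\varepsilon\|v\|.$$
By (3.6), $\|w\|\le3$ and $\langle w,e\rangle\ge1/5$. Hence $w'=w-P_Ww$ satisfies
$$\|w'\|\ge\langle w',e\rangle\ge\tfrac15-\tfrac3{30}=\tfrac1{10}.$$
The subspace $W'=W\oplus\mathbb Rw'$ has dimension $k+1$, and
$$\begin{aligned}\|P_{W'}v\|&\le\|P_Wv\|+10|\langle v,w'\rangle|\le31\|P_Wv\|+10|\langle v,w\rangle|\\&\le(31\nu+40\eta)[i,j]+\tau_{k+1}\|v\|.\end{aligned}$$
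Thus $(\mathrm P_{k+1})$ applies to each maximal interval. Summing over them gives $\operatorname{len}J'\le c\,(R+\omega(J'))$. Step 2 now follows from (3.9).

*Step 3: $\sum_la_l\le c\,(\operatorname{diam}J+\omega(J))$.* Let $\kappa=\kappa(\varepsilon/4)$ be given by Lemma 3.5. Choose an integer $s$ with $2^{-s}\le\varepsilon/4$, and put $\Lambda=s\kappa$. Fix $l\ge\Lambda$, and write
$$D_j=\operatorname{diam}[p_j,p_{l+1}]\qquad(l-\Lambda\le j\le l).$$
The numbers $D_j$ are nonincreasing in $j$, and $D_l=a_l$.

Suppose first that $a_j<\varepsilon D_j/2$ for some such $j$. Let $q\in[p_j,p_{l+1}]$ maximize $\|x_q-x_{p_j}\|$. This distance is at least $D_j/2$, which exceeds $r(p_j)$ by (3.9). So the pair $p_j<q$ is not flat, and
$$a_l\le D_j\le120\,\omega[p_{l-\Lambda},p_{l+1}].$$

Suppose instead that $a_j\ge\varepsilon D_j/2$ for every such $j$. Then $D_{j+\kappa}\le D_j/2$ whenever $j+\kappa\le l$. Otherwise $J_j,\dots,J_{j+\kappa}$ would be $\kappa+1$ nonoverlapping subintervals of $[p_j,p_{l+1}]$ of diameter greater than $\varepsilon D_j/4$, contrary to Lemma 3.5. Therefore
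$$a_l\le2^{-s}D_{l-\Lambda}\le a_{l-\Lambda}/2.$$

In both cases $a_l\le a_{l-\Lambda}/2+120\,\omega[p_{l-\Lambda},p_{l+1}]$. For $l<\Lambda$ we use $a_l\le\operatorname{diam}J$. Adding these finitely many inequalities gives
$$\sum_la_l\le2\Lambda\operatorname{diam}J+240(\Lambda+1)\,\omega(J).$$

Steps 2 and 3 establish $(\mathrm P_k)$, and the theorem is proved. ∎

To apply Theorem 3.3, we must bound the orbit and identify its limit. This part is standard in spirit; compare [4–6].

**Lemma 3.7.** *Let $G$ be averaged on $\mathbb R^d$, let $\varphi$ be convex and continuously differentiable, and put $X^*=\operatorname{argmin}_{\operatorname{Fix}G}\varphi$. Suppose that $F_\xi\to\nabla\varphi$ uniformly on bounded sets as $\xi\downarrow0$, and that $G_\xi=G(I-\xi F_\xi)$ is nonexpansive for small $\xi$. Let $x_{n+1}=G_{\xi_n}x_n$, where $0<\xi_n\to0$ and $\sum\xi_n=\infty$.*

(a) *If $\{x_n\}$ converges, its limit belongs to $X^*$.*

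(b) *If $X^*$ is nonempty and bounded, then $\{x_n\}$ is bounded.*

*Proof.* For $z\in\operatorname{Fix}G$ we have
$$\|G_\xi x-z\|^2\le\|x-z\|^2-2\xi\langle F_\xi x,x-z\rangle+\xi^2\|F_\xi x\|^2. \tag{3.10}$$

(a) The limit $x^*$ is fixed by $G$. If $\langle\nabla\varphi(x^*),x^*-z\rangle>0$ for some $z\in\operatorname{Fix}G$, then summing (3.10) along the orbit gives $\|x_n-z\|^2\to-\infty$, which is impossible. Hence $x^*\in X^*$.

(b) Fix $z\in X^*$ and choose $R$ so that $X^*$ lies in the interior of $\mathbb B(z,R)$. We claim that, for small $\xi$, the mapping $G_\xi$ sends the boundary sphere into this ball.

If not, there are parameters tending to zero and corresponding points of the sphere that are sent outside the ball. Let $x$ be a cluster point of these points. Then $\|Gx-z\|\ge\|x-z\|$, so $x\in\operatorname{Fix}G$ because $G$ is averaged. Dividing (3.10) by $\xi$ and passing to the limit gives $\langle\nabla\varphi(x),x-z\rangle\le0$. Thus $\varphi(x)\le\varphi(z)$ and $x\in X^*$, a contradiction.

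Comparing an arbitrary $x$ with a nearest point of the sphere now gives $\|G_\xi x-z\|\le\max\{2R,\|x-z\|\}$ for small $\xi$. This proves (b). ∎

**Theorem 3.8.** *In Algorithm 3.1, let $\Omega$, the $C_i$, the $Q_j$ and $F$ be definable. Assume that*

(i) $\xi_n\to0$; (ii) $\sum\xi_n=\infty$; (iii) $\xi_{n+1}\le\xi_n$ *for all large $n$.*

*If $S^*$ is nonempty and bounded, or more generally if $\{x_n\}$ is bounded, then $\sum\|x_{n+1}-x_n\|<\infty$ and $x_n$ converges to a point $x^*\in S^*$. Equivalently, the limit satisfies*
$$x^*\in S,\qquad\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in S.$$

*Proof.* Choose $\bar\xi>0$ so that $\bar\xi F$ is $1$-Lipschitz. With $T$ as in (2.1), the mappings $T(I-t\bar\xi F)$, $0<t\le1$, form a definable family. Each is a product of four $\lambda$-steps, where $\lambda=\max\{1,\gamma L\}<2$. Theorem 3.3 therefore applies to a tail of the orbit. Lemma 3.7, with $G=T$ and $F_\xi=F$, supplies boundedness and identifies the limit. ∎

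If $\Omega$ is bounded, the hypothesis on $S^*$ holds automatically. For $F=I$ and $S\ne\emptyset$, the theorem shows that the minimum norm algorithm of [1] has finite length for definable sets and parameters satisfying (i)–(iii).

We next give two further applications of Theorem 3.3.

**Algorithm 3.9.** Let $U_\xi$ be the product, in a fixed order, of the mappings $I-\xi\alpha_i(I-P_{C_i})$ and $I-\xi\beta_jA^*(I-P_{Q_j})A$. Set $x_{n+1}=P_\Omega U_{\xi_n}x_n$.

**Corollary 3.10.** *Suppose that the sets are definable, that $S$ is nonempty and bounded, and that (i)–(iii) hold. Then the sequence of Algorithm 3.9 has finite length and converges to a minimizer of $g$ on $\Omega$, whether or not (1.1) is solvable.*

*Proof.* For small $\xi$, all factors are $1$-steps. Moreover, $F_\xi=(I-U_\xi)/\xi$ equals $\nabla g+O(\xi)$ uniformly on bounded sets. Apply Theorem 3.3, and Lemma 3.7 with $G=P_\Omega$ and $\varphi=g$. ∎

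De Pierro [22] conjectured that cyclic projections lead to a least squares solution as their relaxation vanishes. This fails for general convex sets [23]. Corollary 3.10 gives a positive answer for definable sets, a nonempty bounded least squares set and parameters satisfying (i)–(iii).

**Algorithm 3.11** (compare [5]). Let $\psi,\varphi:\mathbb R^d\to\mathbb R$ be convex, possibly nonsmooth. Set $x_{n+1}=\operatorname{prox}_{\psi+\xi_n\varphi}x_n$.

**Corollary 3.12.** *Suppose that $\psi$ and $\varphi$ are definable, that $X^*=\operatorname{argmin}_{\operatorname{argmin}\psi}\varphi$ is nonempty and bounded, and that (i)–(iii) hold. Then the sequence of Algorithm 3.11 has finite length and converges to a point of $X^*$.*

*Proof.* Fix $z\in X^*$ and put $E_n=\psi-\psi(z)+\xi_n(\varphi-\varphi(z))$. The proximal inequality gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2E_n(x_{n+1}).$$
Take a ball centred at $z$ with $X^*$ in its interior. For large $n$, compactness gives $E_n>0$ on its boundary, and convexity then gives $E_n>0$ outside it. So the orbit is bounded, and Theorem 3.3 applies.

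If the limit were not in $X^*$, then $E_n(x_{n+1})\ge c\,\xi_n$ for some $c>0$ and all large $n$. Together with (ii), this contradicts the displayed inequality. ∎

Finally, we show that none of definability, condition (iii) and the gradient hypothesis can be omitted from Theorem 3.8. Write $x=(u,v)$ with $v\in\mathbb R$, and let $D$ be the closed unit ball of the $u$-space. In all three examples take
$$\Omega=D\times\mathbb R,\quad N=M=1,\quad C_1=\{v=0\},\quad A=0,\quad Q_1=H_2,\quad\alpha_1=1,\quad\gamma=\tfrac32 .$$
Then $T(u,v)=(P_Du,-v/2)$ and $S=D\times\{0\}$.

In each example $I-F$ is nonexpansive. Thus $F=B-\sigma f$ with $B=I$, $\sigma=2$ and $f$ a $\frac12$-contraction, which is exactly the boundary case $\sigma\rho=\alpha$ of [1]. Also $F=(0,1)$ on $S$, so every point of $S$ solves the variational inequality. Put $T_\xi=T(I-\xi F)$.

In the first two examples, $u\in\mathbb R$, $F=\nabla\varphi$ is $2$-Lipschitz, and $|\partial_v\varphi|\le2$ on $[-1,1]^2$. For $0\le\xi\le\frac12$, the mapping $T_\xi$ is then averaged and leaves this square invariant. Hence the iterates of $T_\xi$ converge to a fixed point, and so do those of $T_0T_\xi$.

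**Example 3.13** (a criterion that is not definable). Let $a_k=10^{-k}$ and
$$\varphi(u,v)=v+\frac12\sum_{j\ge1}4^{-j}\big(v-a_j(2+(-1)^ju)\big)_+^2 .$$
A fixed point of $T_\xi$ satisfies $|u|\le1$ and $3v=\xi\,\partial_v\varphi$, where $1\le\partial_v\varphi\le1+v_+/3$. For $\xi=12a_k$ with $k\ge2$, this gives $4a_k\le v\le5a_k$.

At such a point the terms with $j<k$ vanish. The $k$th term contributes at least $4^{-k}a_k^2$ in absolute value to $\partial_u\varphi$, with sign $-(-1)^k$. The later terms together contribute at most $\frac5{39}4^{-k}a_k^2$. So every fixed point has $u=(-1)^k$.

Use the values $12a_2,12a_3,\dots$ on sufficiently long consecutive blocks. Then (i)–(iii) hold, but $u_n$ has both $1$ and $-1$ as cluster points.

**Example 3.14** (parameters that are not monotone). Let $Y=\{(s,v):s^2+v^2\le1,\ v\ge0\}$ and $\chi=\frac12\|\cdot\|^2-\frac12\operatorname{dist}(\cdot,Y)^2$, so that $\nabla\chi=P_Y$. The function
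$$\varphi(u,v)=v+\chi(2+u,v)+\chi(2-u,-v)$$
is convex and semialgebraic. For $|u|\le1$ it equals
$$v-1+\sqrt{(2+u)^2+v_+^2}+\sqrt{(2-u)^2+v_-^2}.$$
There $\partial_u\varphi$ has the sign of $-v$, and $\partial_v\varphi=1+\theta v$ for some $\theta=\theta(u,v)\in(0,1]$.

Let $0<\xi\le\frac12$. A fixed point of $T_\xi$ satisfies $3v=\xi\,\partial_v\varphi$, so $v>0$ and $u=1$. A fixed point of $T_0T_\xi$ satisfies $3v=-\xi\,\partial_v\varphi$, so $v<0$ and $u=-1$.

For $\xi=\frac12,\frac13,\dots$ in turn, use a long block $\xi,\xi,\dots$ followed by a long block $\xi,0,\xi,0,\dots$. By continuity, the zeros in each block can be replaced by sufficiently small positive numbers. Then (i) and (ii) hold, but the orbit diverges.

**Example 3.15** (an operator that is not a gradient). Let $u\in\mathbb C=\mathbb R^2$ and $\zeta(v)=1-5v^4+\mathrm iv^3$. Then
$$|\zeta(v)|^2+|\zeta'(v)|^2=1-v^4+O(v^6).$$
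So, for small $\delta>0$, the mapping $V(u,v)=(\zeta(v)u,-1)$ is nonexpansive on $X=D\times[-\delta,\delta]$. Put $F=I-VP_X$, which is semialgebraic and monotone.

Take $x_0=(1,0)$ and $\xi_n=\delta(n+1)^{-1/4}$, so that (i)–(iii) hold. The orbit stays in $X$, and
$$v_{n+1}=\tfrac12\big(\xi_n-(1-\xi_n)v_n\big),\qquad u_{n+1}=\big(1-5\xi_nv_n^4+\mathrm i\xi_nv_n^3\big)u_n .$$
Since $\xi_{n+1}/\xi_n\to1$, the first recursion gives $v_n/\xi_n\to1/3$. The factors in the second recursion are nonzero and have moduli $1-O(n^{-5/4})$. Their arguments are asymptotic to $\delta^4/(27n)$. Hence $u_n$ accumulates at every point of a circle of positive radius.
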